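\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Ind}{\mathrm{Ind}}

\title{Restless Bandits with Individual Penalty Constraints:\\
A Correction and a Short Proof of Fluid Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the Penalty-Optimal Whittle (POW) index policy of Zamir and Hou for restless bandits in which each arm has its own penalty budget. Their main theorem asserts that, at the fluid limit, this policy has the same steady state as the optimal relaxed policy. We show that the theorem is false as stated: a system with three two-state arms meets every hypothesis, yet the policy spends twice the budget of one arm. We then prove the theorem for every indexable system in which it is true. Under the original hypotheses, the conclusion is equivalent to a condition on the steady-state penalties. The proof consists of one identity and a count of the arms activated in the first time step. It uses neither strong duality nor uniqueness of the relaxed optimum. The same identity shows that a randomized index, under its own indexability assumption, needs no such penalty condition.
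\end{abstract}

\section{Introduction}

Users who share a scarce resource often have requirements of their own, such as an energy budget or a minimum service rate. Zamir and Hou~\cite{ZH} model this as a Restless Multi-Armed Bandit (RMAB) with one penalty constraint per arm. They propose the Penalty-Optimal Whittle (POW) index, which each arm can compute on its own. Their main result~\cite[Theorem~1]{ZH} states that, in the steady state of the fluid limit, the POW index policy coincides with the optimal policy of a relaxed problem. Their argument applies strong duality to each arm, checks four Karush--Kuhn--Tucker (KKT) conditions, and then asserts that the relaxed optimum is unique.

Our goal is a simpler proof. The statement as printed cannot be proved, because it is false. At its optimal multiplier, a constrained arm may be indifferent between the two actions and may have to mix them to meet its budget. A deterministic index does not record this mixture.

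What we prove is therefore a corrected theorem. We keep the hypotheses of~\cite{ZH}, including indexability, which is used in the proof there although the statement omits it. We add one condition on the penalties. This condition is also necessary, so no indexable system for which the original conclusion holds is lost.

The proof has two ideas. First, summing the Bellman equation gives four nonnegative terms that add up to zero. Hence the relaxed policy uses its whole capacity and activates only states of high index. Second, that policy cannot save capacity in its first step, because it must remain feasible when restarted in the second. Hence it activates \emph{all} states of high index, exactly as the POW index policy does.

Our contributions are the following:
\begin{enumerate}
\item We give a short proof of the corrected theorem, in the form of an equivalence (Section~\ref{sec:fluid}).
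\item We give a counterexample to the original statement and locate the faulty step (Section~\ref{sec:counter}).
\item We define a randomized index for which the penalty condition holds by construction (Section~\ref{sec:random}).
\end{enumerate}

\section{Related Work}

Whittle~\cite{Whittle} introduced the relaxation and the index for RMABs. Weber and Weiss~\cite{WW} obtained asymptotic optimality from a global attractor, and Verloop~\cite{Verloop} extended their result to a family of priority policies by linear programming. Gast et al.~\cite{GGY} derived convergence rates from the continuous, piecewise affine form of the fluid dynamics. These papers treat average rewards and have no per-arm budgets.

The need to randomize in a constrained Markov decision process is classical; see Beutler and Ross~\cite{BR} and Altman~\cite{Altman}. Tang et al.~\cite{Tang} use randomized per-user policies for scheduling under power constraints. Sections~\ref{sec:counter} and~\ref{sec:random} apply this known phenomenon to the POW index. Our first idea is also standard. It is the Bellman-gap identity of the linear programming approach to dynamic programming~\cite{Puterman}, used in the manner of Everett~\cite{Everett}, who observed that a maximizer of a Lagrangian is optimal for the resources it actually consumes. We are not aware of an earlier correction or second proof of the theorem in~\cite{ZH}, nor of an earlier use of our first-step argument in place of uniqueness.

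\section{System Model and Problem Formulation}

We use the model of~\cite{ZH}. There are $N$ arms, and arm $n$ has a finite state space $S_n$. Under action $a\in\{0,1\}$ in state $s$, it yields mean reward $r_n(s,a)$ and mean penalty $g_n(s,a)$, and moves to $s'$ with probability $P_n(s'|s,a)$. Action $1$ is called activation. Given a discount factor $\beta\in(0,1)$, a capacity $C$ and budgets $B_n$, the controller faces
\begin{align*}
\textbf{SYSTEM:}\quad \max\ & E\sum_{t\ge0}\sum_n\beta^t r_n(s_{n,t},a_{n,t})\\
\text{s.t. }& E\sum_{t\ge0}\beta^t g_n(s_{n,t},a_{n,t})\le \frac{B_n}{1-\beta}\ \ \forall n,
\qquad \sum_n a_{n,t}\le C\ \ \forall t.
\end{align*}

\section{The POW Index Policy}

This section recalls the construction in~\cite[Section~4]{ZH}.

\subsection{Lagrange Decomposition}

Charge arm $n$ a price $\lambda$ per activation and a price $\mu_n\ge0$ per unit of penalty. Let $v_n$ be the resulting optimal discounted value function, and define the \emph{gap}
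\begin{equation}\label{eq:gap}
\Delta_n(s,a):=v_n(s)-r_n(s,a)+\lambda a+\mu_n g_n(s,a)-\beta\sum_{s'}P_n(s'|s,a)v_n(s').
\end{equation}
The Bellman equation says that $\min_a\Delta_n(s,a)=0$ for every $s$. As in~\cite[Section~4.3]{ZH}, ties go to activation: $\pi_n^*(s,\lambda,\mu_n)=1$ exactly when $\Delta_n(s,1)=0$.

For a fixed initial distribution $\alpha_n$, let $\mu_n^*(\lambda)$ be the least minimizer in
\[
\textbf{Dual-Arm-n:}\quad \min_{\mu_n\ge0}\ L_n(\lambda,\mu_n),\qquad
L_n(\lambda,\mu_n):=\sum_s\alpha_n(s)v_n(s)+\frac{\mu_nB_n}{1-\beta}.
\]
The associated primal problem maximizes the discounted sum of $r_n-\lambda a$ from $\alpha_n$, subject to the budget of arm $n$. Its feasibility does not depend on $\lambda$. When it is feasible, $L_n(\lambda,\cdot)$ is bounded below and is a maximum of finitely many affine functions, so $\mu_n^*(\lambda)$ exists.

\subsection{The Index and Indexability}

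\begin{definition}[POW index and indexability]
The index of state $s$ of arm $n$ is
\[
I_n(s):=\sup\{\lambda:\pi_n^*(s,\lambda,\mu_n^*(\lambda))=1\}.
\]
The arm is \emph{indexable} if $\pi_n^*(s,\lambda,\mu_n^*(\lambda))=1$ whenever $\lambda\le I_n(s)$.
\end{definition}

The POW index policy gives the capacity to the arms of largest index. For an indexable arm, the gaps at the prices $(\lambda,\mu_n^*(\lambda))$ satisfy
\begin{equation}\label{eq:threshold}
\Delta_n(s,1)=0\iff I_n(s)\ge\lambda .
\end{equation}

\section{Asymptotic Optimality of the POW Index Policy}\label{sec:fluid}

We first recall the fluid limit, in which each arm is replaced by a group of identical arms of total mass one. A state distribution $\vec y$ lists the mass $y_{n,s}$ of group $n$ in state $s$. A policy $\pi$ maps $\vec y$ to an allocation $\vec z\ge0$ with $z_{n,s,0}+z_{n,s,1}=y_{n,s}$. The next distribution is $P\vec z$, where
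\[
(P\vec z)_{n,s}:=\sum_{s',a}P_n(s|s',a)z_{n,s',a}.
\]
If $\pi$ produces the allocations $\vec z_0,\vec z_1,\dots$ from $\vec y$, its \emph{occupation measure} is $\vec x=(1-\beta)\sum_t\beta^t\vec z_t$. This is the variable of~\cite{ZH} multiplied by $1-\beta$. It satisfies
\begin{equation}\label{eq:flow}
\vec x\ge0,\qquad \sum_a x_{n,s,a}-\beta(P\vec x)_{n,s}=(1-\beta)y_{n,s}\quad\forall n,s.
\end{equation}
Write
\[
R(\vec x):=\sum_{n,s,a}r_n(s,a)x_{n,s,a},\qquad
A(\vec x):=\sum_{n,s}x_{n,s,1},\qquad
G_n(\vec x):=\sum_{s,a}g_n(s,a)x_{n,s,a}.
\]
The relaxed problem, whose value bounds the normalized reward of every feasible policy, is
\[
\textbf{Fluid-Relaxed($\vec y$):}\quad \max R(\vec x)\quad
\text{s.t. \eqref{eq:flow}},\quad A(\vec x)\le C,\quad G_n(\vec x)\le B_n\ \ \forall n.
\]
Let $\pi^{\Rel}$ denote a policy whose occupation measure from each initial distribution $\vec y$ solves this problem. Let $\pi^{\Ind}$ denote the POW index policy.

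\begin{definition}[Global attractor]
A distribution is a \emph{global attractor} of $\pi$ if every trajectory of $\pi$ converges to it.
\end{definition}

\begin{definition}[Strict index separator]
A number $\lambda>0$ is a \emph{strict index separator} of $\vec y$ if the states with $I_n(s)>\lambda$ have total mass $C$ under $\vec y$.
\end{definition}

The hypotheses of~\cite[Theorem~1]{ZH} are:
\begin{enumerate}
\item[(H1)] $\pi^{\Rel}$ exists, with a global attractor $\vec y^{\Rel}$.
\item[(H2)] $\pi^{\Ind}$ has a global attractor $\vec y^{\Ind}$, with a strict index separator $\lambda$.
\item[(H3)] At this $\lambda$, each \textbf{Dual-Arm-n} and its primal problem are feasible and have finite value.
\end{enumerate}
Its conclusion is
\begin{equation}\label{eq:goal}
\vec y^{\Rel}=\vec y^{\Ind}\quad\text{and}\quad
\pi^{\Rel}(\vec y^{\Ind})=\pi^{\Ind}(\vec y^{\Ind}).
\end{equation}
There are finitely many indices, so a slight increase of $\lambda$ preserves (H2) and (H3). We may and do take $\lambda$ different from every index.

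\begin{theorem}\label{thm:main}
Suppose that the arms are indexable and that (H1)--(H3) hold. Put $\vec y=\vec y^{\Ind}$, $\vec z=\pi^{\Ind}(\vec y)$ and $\mu_n=\mu_n^*(\lambda)$, and let $\vec x^{\Rel}$ be the occupation measure of $\pi^{\Rel}$ from $\vec y$. Then \eqref{eq:goal} holds if and only if, for every $n$,
\begin{equation}\label{eq:P}
G_n(\vec z)\le B_n,\qquad\text{and}\qquad
G_n(\vec z)\ge G_n(\vec x^{\Rel})\ \text{ whenever }\mu_n>0. \tag{P}
\end{equation}
In particular, \eqref{eq:goal} holds if $G_n(\vec z)\le B_n$ for all $n$, with equality whenever $\mu_n>0$.
\end{theorem}

\begin{proof}
\emph{The steady state.} Let $H=\{(n,s):I_n(s)>\lambda\}$, so that $\vec z$ activates exactly the mass in $H$ and $A(\vec z)=C$. Along a trajectory of $\pi^{\Ind}$, the mass in $H$ tends to $C$ and is served first. Hence $\vec z_t\to\vec z$, and $P\vec z=\lim_t\vec y_{t+1}=\vec y$. In particular, $\vec z$ satisfies \eqref{eq:flow}. If \eqref{eq:goal} holds, then $\pi^{\Rel}$ stays at $\vec y$, so $\vec x^{\Rel}=\vec z$ and \eqref{eq:P} follows. It remains to prove the converse.

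\emph{The identity.} Let $\vec x$ satisfy \eqref{eq:flow}. Multiplying \eqref{eq:gap} by $x_{n,s,a}$ and summing gives
\begin{equation}\label{eq:sum}
\Delta(\vec x):=\sum_{n,s,a}\Delta_n(s,a)x_{n,s,a}
=(1-\beta)\sum_{n,s}y_{n,s}v_n(s)-R(\vec x)+\lambda A(\vec x)+\sum_n\mu_nG_n(\vec x).
\end{equation}
By \eqref{eq:threshold}, activation has zero gap exactly on $H$, so the passive action has zero gap off $H$. Thus $\Delta(\vec z)=0$. Subtracting \eqref{eq:sum} for $\vec z$ from \eqref{eq:sum} for $\vec x$ yields
\begin{equation}\label{eq:key}
\Delta(\vec x)+\big[R(\vec x)-R(\vec z)\big]+\lambda\big[C-A(\vec x)\big]
+\sum_n\mu_n\big[G_n(\vec z)-G_n(\vec x)\big]=0 .
\end{equation}
Assume \eqref{eq:P} and take $\vec x=\vec x^{\Rel}$. Then $\vec z$ is feasible and $\vec x$ is optimal for \textbf{Fluid-Relaxed($\vec y$)}, so the first three terms are nonnegative. The fourth is nonnegative by \eqref{eq:P}. Therefore $\Delta(\vec x)=0$ and, as $\lambda>0$, $A(\vec x)=C$.

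\emph{The first step.} Write $\vec x=(1-\beta)\vec z\,'+\beta\vec x\,'$, where $\vec z\,'=\pi^{\Rel}(\vec y)$ and $\vec x\,'$ is the occupation measure of $\pi^{\Rel}$ from $P\vec z\,'$. Since $A(\vec x\,')\le C$, we have $A(\vec z\,')\ge C$. Since $\Delta(\vec x)=0$, the allocation $\vec z\,'$ activates nothing outside $H$. But $H$ has mass exactly $C$, so $\vec z\,'=\vec z$. Hence $\pi^{\Rel}$ stays at $\vec y$, and its global attractor is $\vec y$.
\end{proof}

The sufficient condition at the end of Theorem~\ref{thm:main} can be checked without solving the relaxed problem. It is precisely what Conditions~1 and~3 of~\cite[Appendix~A]{ZH} claim about the penalties.

One might read (H1) more weakly, asking $\pi^{\Rel}$ to be optimal only from $\vec y^{\Ind}$. Under \eqref{eq:P}, identity \eqref{eq:key} still shows that $\vec z$ is optimal. If the optimum is unique, as asserted in~\cite{ZH}, then $\vec z=\vec x^{\Rel}\ge(1-\beta)\vec z\,'$. Because $\vec z$ uses one action per state, this again gives $\vec z\,'=\vec z$ and \eqref{eq:goal}.

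\section{A Counterexample to the Original Statement}\label{sec:counter}

We now show that \eqref{eq:P} does not follow from the other hypotheses.

\begin{theorem}\label{thm:counter}
There is a system of three two-state arms such that, for every $\beta\in(0,1)$ and all $\alpha_n$, the arms are indexable and (H1)--(H3) hold, but both equalities in \eqref{eq:goal} fail and $\pi^{\Ind}$ violates a budget.
\end{theorem}

\begin{proof}
Let $C=1$, $S_n=\{0,1\}$, $(c_1,c_2,c_3)=(3,2,1)$ and $(B_1,B_2,B_3)=(\frac12,\frac12,1)$. Set
\[
r_n(s,a)=c_na,\qquad g_n(s,a)=a,\qquad P_n(1|s,a)=\frac{1+a}{3}.
\]
Never activating meets every budget, so (H3) holds. None of the data depends on $s$. Hence $v_n$ is constant, $\pi_n^*=1$ exactly when $c_n-\lambda-\mu_n\ge0$, and
\[
(1-\beta)L_n(\lambda,\mu_n)=(c_n-\lambda-\mu_n)^++\mu_nB_n .
\]
This gives $\mu_n^*(\lambda)=(c_n-\lambda)^+$ for $n=1,2$ and $\mu_3^*(\lambda)=0$. For each arm, $\pi_n^*(s,\lambda,\mu_n^*(\lambda))=1$ exactly when $\lambda\le c_n$. So the arms are indexable and $I_n(s)=c_n$.

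The policy $\pi^{\Ind}$ always activates all of group~1 and nothing else. After one step, the masses of the three groups in state~1 are $(\frac23,\frac13,\frac13)$. This distribution is a global attractor with strict index separator $\frac52$, so (H2) holds. The penalty of group~1 is $1=2B_1$.

In the relaxed problem, put $p_n=\sum_sx_{n,s,1}$. From any initial distribution,
\[
R(\vec x)=(p_1+p_2+p_3)+2p_1+p_2\le 1+1+\tfrac12,
\]
with equality only for $(p_1,p_2,p_3)=(\frac12,\frac12,0)$. The policy that always activates half of groups~1 and~2 in each state attains this bound, so it serves as $\pi^{\Rel}$. Its global attractor has masses $(\frac12,\frac12,\frac13)$ in state~1. Thus (H1) holds and both equalities in \eqref{eq:goal} fail.
\end{proof}

The faulty step is Condition~1 of~\cite[Appendix~A]{ZH}, which deduces that the index policy meets the budget from the optimality of $\mu_n^*$. Strong duality ensures only that \emph{some} maximizer of the Lagrangian meets it. In the example, every policy for arm~1 is a maximizer at $\lambda=\frac52$ and $\mu_1^*=\frac12$.

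Changing the conventions does not help. The cap $\mu_n\le U$ suggested in~\cite{ZH} leaves these indices unchanged. If instead ties go to the passive action, the indices become $(-\infty,-\infty,1)$. Then $\frac12$ is a separator, and the policy earns $1$ rather than $\frac52$.

The obstruction is general. Call an arm \emph{unichain} if every rule $q:S_n\to[0,1]$ of activation probabilities induces a unique stationary distribution. At a steady state with a strict separator, any deterministic index uses one action per state. For unichain arms, $G_n(\vec z)$ is then one of at most $2^{|S_n|}$ numbers determined by $P_n$ and $g_n$. If each $B_n$ avoids these numbers, no penalty constraint is tight at $\vec z$. So $\vec z$ can be optimal only if it is also optimal with all penalty constraints deleted.

\section{A Randomized Index Policy}\label{sec:random}

The preceding observation suggests making the index random. This section is not needed for Theorems~\ref{thm:main} and~\ref{thm:counter}. We assume here that each arm is unichain and that, on its own, it can meet its budget from every initial distribution.

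\begin{definition}[Calibrated rule]
A rule $q:S_n\to[0,1]$ is \emph{calibrated} at $\lambda$ if there is a $\mu_n\ge0$ such that $q$ uses only actions of zero gap at $(\lambda,\mu_n)$, and the stationary mean penalty of $q$ is at most $B_n$, with equality if $\mu_n>0$.
\end{definition}

A calibrated rule exists at every $\lambda$; see Appendix~\ref{app:exist}. The analogue of indexability asks that these rules can be chosen to activate less as $\lambda$ grows.

\begin{definition}[Randomized index]
Arm $n$ has a \emph{randomized index} if there are random variables $J_n(s)\in[-\infty,\infty]$ such that, for every $\lambda$, the rule $s\mapsto\Pr(J_n(s)>\lambda)$ is calibrated at $\lambda$.
\end{definition}

In each step, an arm in state $s$ draws an independent copy of $J_n(s)$, and the capacity goes to the largest draws. This index depends only on the arm itself. At the fluid limit, a strict separator of $\vec y$ is now a $\lambda>0$ with $\sum_{n,s}y_{n,s}\Pr(J_n(s)>\lambda)=C$.

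\begin{theorem}\label{thm:random}
Suppose that every arm has a randomized index and that the resulting policy has a global attractor $\vec y$ with a strict separator $\lambda$. Then its allocation $\vec z$ at $\vec y$ meets every budget and solves \textbf{Fluid-Relaxed($\vec y$)}.
\end{theorem}

\begin{proof}
We have $z_{n,s,1}=y_{n,s}\Pr(J_n(s)>\lambda)$ and $A(\vec z)=C$. Along a trajectory, the mass of draws above $\lambda$ tends to $C$ and is served first, so $\vec z_t\to\vec z$ and $P\vec z=\vec y$. Each group is therefore in the stationary regime of a rule calibrated at $\lambda$. With the corresponding prices $\mu_n$, we get $\Delta(\vec z)=0$ and $G_n(\vec z)\le B_n$, with equality if $\mu_n>0$. Hence $\vec z$ is feasible and \eqref{eq:key} holds. For every feasible $\vec x$, its first, third and fourth terms are nonnegative, so $R(\vec x)\le R(\vec z)$.
\end{proof}

In the system of Theorem~\ref{thm:counter}, take $J_3=1$, and for $n=1,2$ let $J_n$ be $c_n$ or $-\infty$ with equal probability. Then $\frac32$ is a separator, and the policy activates the optimal fractions $(\frac12,\frac12,0)$.

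\section{Conclusion}

The fluid optimality theorem for the POW index is false as originally stated. For indexable arms under the original hypotheses, it holds exactly when the penalties satisfy \eqref{eq:P}, and its proof reduces to identity \eqref{eq:key} and one time step. Like the original statement, our results concern the steady state of the fluid model. They do not address the learning algorithm or the simulations in~\cite{ZH}. It remains open which natural classes of arms have a randomized index, and how to treat attractors without a strict separator.

\appendix
\section{Existence of Calibrated Rules}\label{app:exist}

The argument adapts the mixing of two Lagrangian-optimal policies in~\cite{BR}. Fix one arm and $\lambda$, and drop the subscript $n$. Let $Z(\mu)$ be the set of stationary state--action distributions supported on the pairs of zero gap at $(\lambda,\mu)$. Each $Z(\mu)$ is nonempty and convex. The gaps are continuous in $\mu$, so $\{(\mu,\vec z):\vec z\in Z(\mu)\}$ is closed.

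One of the finitely many deterministic rules uses only zero-gap actions for an unbounded set of values of $\mu$. Let $\vec z$ be its stationary state--action distribution. By assumption, some occupation measure $\vec x$ from the state marginal of $\vec z$ has $G(\vec x)\le B$. For those values of $\mu$, the one-arm case of \eqref{eq:sum} gives
\[
0\le\Delta(\vec x)-\Delta(\vec z)
=R(\vec z)-R(\vec x)+\lambda\big[A(\vec x)-A(\vec z)\big]+\mu\big[G(\vec x)-G(\vec z)\big].
\]
Letting $\mu\to\infty$ shows that $G(\vec z)\le G(\vec x)\le B$.

By closedness and compactness, there is thus a least $\mu_0\ge0$ such that $Z(\mu_0)$ contains a point with $G\le B$. If $\mu_0=0$, choose that point. Otherwise, a limit of points of $Z(\mu)$ as $\mu\uparrow\mu_0$ is a point of $Z(\mu_0)$ with $G\ge B$, and by convexity we can choose a point of $Z(\mu_0)$ with $G=B$. Let $q(s)$ be the conditional probability of activation in state $s$ under the chosen point, and use any zero-gap action in states of mass zero. The chosen point is stationary for $q$, so $q$ is calibrated at $\lambda$. \qed

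\end{document}
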